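# Reusing the Reference: Conditional Error and False Discovery Rates of Reference-Only Permutation Tests under Size Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference-only two-sample test fixes its statistic before any query arrives and calibrates it by permuting each query batch with a held-out reference sample. Its level guarantee is an average over that sample, yet a deployed monitor draws the sample once and reuses it. We determine the worst-case cost of this reuse for i.i.d. data. Take $n$ reference points, batches of size $m$, a ratio $r=n/m\ge2$, an attainable level $t$, and $\delta\le1/4$. Over all statistics and distributions, the worst $(1-\delta)$-quantile of the type I error given the reference is
$$\min\{1,\ tL^j+(L/r)^{j+1}\},\qquad j=\min\{m-1,\lfloor\log_r(1/t)\rfloor\},\qquad L=1+\frac{\log(1/\delta)}{j+1},$$
up to a factor $C^{j+1}$ with $C$ universal. We then study the Benjamini–Hochberg procedure on the exact permutation p-values of $K$ batches, with $m\ge2$ and $r\to\infty$. At a fixed level, it is asymptotically valid for every statistic if $K/r\to0$. If $K/r\to\infty$, its false discovery rate can tend to one, even for a weighted sum of squared mean scores. For $K=r^\ell$ with non-integer $\ell>1$, the necessary and sufficient correction to its level has order $(\log\log K)^{\min\{\lfloor\ell\rfloor,m-1\}}$.

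## 1 Introduction

Shift detectors, attack detectors and model monitors all compare a stream of small batches with one stored sample of normal data. Tian et al. (2026) designed LOTTERY for this setting. It learns a statistic from reference data alone, then ranks each query batch among the equal-sized subsets of a pool formed with held-out reference points. They prove that a single such test is valid on average over the held-out points. An operator needs to know more: how often the detector will raise false alarms with the reference actually stored, and how many of its alarms can be trusted.

**Related works.** For batches of size one, the pooled permutation p-value is a split conformal p-value, and both questions have answers. Vovk (2012) bounded the error conditional on the reference. Bates et al. (2023) proved, for untied scores, that the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR). The closest work on larger batches is by Lee et al. (2025), who extend FDR control to a single order statistic of a scalar score. Control charts face the same conditional question, which Gandy and Kvaløy (2013) treat by the bootstrap.

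These results do not cover a general batch statistic in finite samples. The p-values are independent given the reference, but that alone does not make BH valid (arXiv:2612.48850). One can divide the level by about $\log K$ (Benjamini and Yekutieli, 2001), or change the procedure by conditional calibration (Fithian and Lei, 2022). Neither tells us how the ordinary test behaves.

**The small-level bottleneck.** A monitor that screens many batches needs a very small level $t$. With $n$ reference points and batches of size $m$, the reference holds only $r=n/m$ disjoint batches. Standard concentration bounds therefore cannot certify a false alarm rate below about $1/r$. Permutation p-values, however, go below $r^{-m}$.

Our question is: *how reliable is a reused reference throughout this range of levels?*

**A joint-rejection viewpoint.** The $k$-th moment of the conditional false alarm rate is the probability that $k$ null batches are all rejected against one reference. We bound this probability by giving each batch its own share of the reference. What remains is a combinatorial inequality on a product space, and we prove a version whose constants do not depend on the batch size.

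**Contributions.** First, we prove a joint-rejection inequality for every reference-only statistic. It determines the worst-case conditional type I error at every attainable level, up to the factor $C^{j+1}$ in the abstract. Second, we find to the same accuracy the cost of choosing among $M$ statistics on the reference that also calibrates the test. Third, for $m\ge2$ and $r\to\infty$, we show that the worst-case validity of BH breaks down at $K\asymp r$ batches. For $K=r^\ell$ with non-integer $\ell>1$, we find the exact order of the correction that restores it.

**Overview.** Section 2 gives the setting and Section 3 explains the difficulty. Section 4 states the results. Appendix A contains the proofs.

## 2 Preliminaries

**Reference-Only Statistics.** Let $X\sim\mathbb P^n$ be the held-out reference and $Y\sim\mathbb Q^m$ an independent query batch, on a measurable space $\mathcal X$. Write
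$$r=\frac nm,\qquad \rho=\frac m{n+m}=\frac1{r+1},\qquad W=\binom{n+m}m .$$
A *reference-only statistic* is a symmetric measurable function $T:\mathcal X^m\to\mathbb R$ fixed before $X$ and $Y$ are drawn. It may be learned from separate reference data, on which we condition. We impose no moment or smoothness assumption. LOTTERY uses
$$T(Y)=\sum_{f\in\mathcal F}w_f\Big(\frac1m\sum_{y\in Y}f(y)\Big)^2, \tag{1}$$
with positive weights $w_f$ and standardized scores $f$.

**Pooled Permutation.** Regarding subsets as sets of indices, the exact p-value is
$$p(X,Y)=\frac1W\,\#\{S\subset X\cup Y:\ |S|=m,\ T(S)\ge T(Y)\}.$$
The Monte Carlo version draws $B$ fresh uniform subsets $S_b$ and reports $(1+\#\{b:T(S_b)\ge T(Y)\})/(B+1)$. Both are valid p-values when $\mathbb Q=\mathbb P$ (Hemerik and Goeman, 2018). We mean the exact version unless we say otherwise.

**Conditional Type I Error.** For a null batch $Y\sim\mathbb P^m$, let
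$$a_t(X)=\Pr\big(p(X,Y)\le t\mid X\big).$$
This is the long-run false alarm frequency of a monitor that keeps $X$. Its worst-case $(1-\delta)$-quantile is
$$\mathsf A(t,\delta)=\sup_{\mathcal X,\mathbb P,T}\ \inf\{x:\Pr(a_t(X)>x)\le\delta\}.$$

**Many Batches.** Let $Y_b\sim\mathbb Q_b^m$, $b\in[K]$, be independent of one another and of $X$. Put $p_b=p(X,Y_b)$, using a common statistic $T$. BH at level $\alpha\in(0,1)$ finds the largest $R$ with $p_{(R)}\le\alpha R/K$ and rejects the $R$ smallest p-values (Benjamini and Hochberg, 1995). Its FDR is the expected fraction of rejections with $\mathbb Q_b=\mathbb P$, where $0/0=0$. We write $\mathrm{FDR}^*(\alpha)$ for the supremum over $\mathcal X,T,\mathbb P,\mathbb Q_1,\dots,\mathbb Q_K$.

Logarithms are natural unless a base is shown, and $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$. The letters $C$ and $c$ denote positive universal constants that may change between lines.

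## 3 Motivation

### 3.1 Limitations of Marginal Validity

Validity gives $\mathbb Ea_t(X)\le t$, and hence $\mathsf A(t,\delta)\le t/\delta$. If the statistic may depend on the pool, this Markov bound can be nearly attained however large the reference is. The following example is in the spirit of Bian and Barber (2023).

Let $\mathbb P$ be uniform on $[0,1]$, and let $H(V)$ be the sum of the points of $V$ modulo one. Score a subset $S$ by $H((X\cup Y)\setminus S)$. For $S\ne Y$ this score is uniform given $X$, so $\mathbb E[p\mid X]\le1/W+1-H(X)$. Hence, for $4/W\le t\le1$, we have $a_t(X)\ge1/2$ with probability at least $t/4$.

Any stronger guarantee must therefore use the reference-only property. The usual way is to apply Hoeffding's (1963) inequality for U-statistics to an upper level set of $T$. This gives a bound of order $t+r^{-1}\log(1/(t\delta))$, which stops improving near $t=1/r$.

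### 3.2 What Pooling Adds

The following intuition guides the proofs. With probability about $e^{-D}$, the reference misses a given region of mass $D/n$. For fixed $j$, a null batch puts $j$ points in that region with probability of order $(D/r)^j$. Those points then join the pool, and a fraction of order $r^{-j}$ of all subsets contains them. So the test understates the probability of the event by a factor of order $D^j$. It can do so only for p-values of order $r^{-j}$ or smaller.

We show that no statistic behaves substantially worse than this.

## 4 Theoretical Analysis

### 4.1 Type I Error Given the Reference

We begin with the joint-rejection inequality.

**Theorem 4.1.** *For every reference-only statistic, every $\mathbb P$, every $t>0$, and all integers $n,m,k\ge1$ and $j\ge0$,*
$$\|a_t(X)\|_k\le C^{j+1}\big(tk^j+(k/r)^{j+1}\big). \tag{2}$$
*This also holds for the Monte Carlo p-value with any $B\ge1$. For the exact p-value we have, in addition,*
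$$\|a_t(X)\|_k\le k^mt. \tag{3}$$

Bound (2) depends on the sample sizes only through their ratio. Bound (3) has no hidden constant and is useful for very small batches.

For $r\ge2$, $1/W\le t\le1$ and $D>0$, define
$$j=\min\{m-1,\lfloor\log_r(1/t)\rfloor\},\qquad L=1+\frac D{j+1},\qquad \Psi(t,D)=\min\{1,\ tL^j+(L/r)^{j+1}\}. \tag{4}$$

**Theorem 4.2.** *Let $r\ge2$, $1/W\le t\le1$ and $0<\delta\le1/4$. With $j$ as in (4),*
$$c^{j+1}\,\Psi\big(t,\log(1/\delta)\big)\ \le\ \mathsf A(t,\delta)\ \le\ C^{j+1}\,\Psi\big(t,\log(1/\delta)\big).$$

The exact test never rejects when $t<1/W$, so all attainable levels are covered. The inflation factor $L^j$ gains one power each time $t$ passes one of $r^{-1},\dots,r^{-(m-1)}$. The two bounds agree up to constants if $m$ is bounded. They also agree up to constants, uniformly in $m$, if $t$ is at least a fixed power of $1/r$.

### 4.2 Selection on the Reused Reference

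The same formula describes tuning without a separate split.

**Corollary 4.3.** *Let $r\ge2$, $1/W\le t\le1$ and $M\ge4$. Choose one of $M$ reference-only statistics by any rule based on $X$, and run its level-$t$ test against the same $X$. The type I error is at most $C^{j+1}\Psi(t,\log M)$. For some distribution, statistics and rule, it is at least $c^{j+1}\Psi(t,\log M)$.*

For fixed $j$, selection on the reference thus costs a power of $\log M$, whereas a union bound charges a factor $M$.

### 4.3 False Discovery Rate with a Shared Reference

We next give two guarantees for BH.

**Theorem 4.4.**

*(a) Along any sequence with $K/r\to0$, we have $\mathrm{FDR}^*(\alpha)\le\alpha+o(1)$.*

*(b) Let $r\ge16$, and let $j\ge0$ be an integer such that $K\le\alpha r^{j+1}$ or $j=m-1$. Then*
$$\mathrm{FDR}^*(\alpha)\le C^{j+1}\,\alpha\Big(1+\frac{\log\log r}{j+1}\Big)^j.$$

For fixed $m$, the inflation is therefore $O((\log\log n)^{m-1})$, however many batches are tested. The next theorem shows that these iterated logarithms cannot be removed.

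**Theorem 4.5.** *Fix an integer $j\ge1$. Consider any sequence of parameters with $m\ge j+1$,*
$$\Gamma:=\min\{r,K/r^j\}\to\infty,\qquad \alpha(\log\log\Gamma)^j\to\infty.$$
*There is a sequence of reference-only statistics for which the FDR of BH tends to one when all data are uniform on $[0,1]$. For $j=1$, they can have the form (1), with finitely many scores of population mean zero and variance one.*

**Corollary 4.6.** *Let $m\ge2$ and $r\to\infty$.*

*(a) Fix $\alpha$. If $K/r\to0$, then $\limsup\mathrm{FDR}^*(\alpha)\le\alpha$. If $K/r\to\infty$, then $\mathrm{FDR}^*(\alpha)\to1$.*

*(b) Let $K=\lfloor r^\ell\rfloor$ for a fixed non-integer $\ell>1$, and suppose $j=\min\{\lfloor\ell\rfloor,m-1\}$ is constant along the sequence. Then*
$$\mathrm{FDR}^*(\alpha)\to\begin{cases}0&\text{if }\alpha(\log\log K)^j\to0,\\ 1&\text{if }\alpha(\log\log K)^j\to\infty.\end{cases}$$

The BH guarantee for conformal p-values thus fails already for batches of two. In the setting of (b), the correction needed is much smaller than the $\log K$ required under arbitrary dependence.

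### 4.4 Discussion

These are worst-case results. The lower bounds use constructed statistics, and the number of scores in Theorem 4.5 grows along the sequence. We do not claim that the particular scores of Tian et al. attain them.

The constant in (2) is large and has not been optimized. Theorem 4.2 improves on Markov's inequality only when $\log(1/\delta)$ is large compared with $j+1$. The exact dependence on $j$ inside the factor $C^{j+1}$ remains open.

## 5 Conclusion

Fixing the statistic before pooling gives a guarantee that general permutation tests lack. For bounded $j$, the false alarm rate given the reference exceeds its nominal level by at most a fixed power of $\log(1/\delta)$, and we have identified that power. The same inequality determines the cost of selection on the reference and the order of the correction that BH needs.

## Impact Statement

This work is theoretical. Its guarantees assume independent observations and an uncontaminated reference, and they should not be relied on in a monitoring system where those assumptions fail.

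## Appendix A: Proofs of Theoretical Analysis

Throughout, $J=j+1$. We repeatedly use the following fact: the fraction of $m$-subsets of the pool that contain $i$ specified points is at most $\rho^i\le r^{-i}$.

### A.1 Detailed Proofs of Theorem 4.1

We need three lemmas. The first replaces the hypergeometric overlap between $S$ and $Y$ by a binomial one.

Let $u_i$ be the average of $\mathbf 1\{T(S)\ge T(Y)\}$ over the subsets with $|S\cap Y|=i$. Put
$$h_i=\frac1W\binom mi\binom n{m-i},\qquad h_i'=\binom mi\rho^i(1-\rho)^{m-i}.$$
Then $p=\sum_ih_iu_i$. Define $p'=\sum_ih_i'u_i$.

**Lemma A.1.** *If $r\ge3$ and $J\ge1$, then $p'\le e^{16J}p+2r^{-J}$.*

*Proof.* The inequality of Kearns and Saul (1998; see Berend and Kontorovich, 2013) states that, for $\xi\sim\mathrm{Bernoulli}(\rho)$ with $\rho<1/2$ and all real $\lambda$,
$$\log\mathbb Ee^{\lambda(\xi-\rho)}\le\frac{(1-2\rho)\lambda^2}{4\log((1-\rho)/\rho)}.$$
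The right side is at most $\lambda^2/(4\log r)$. By Chernoff's bound, the indices with $|i-\rho m|>\sqrt{mJ}$ have $h'$-mass at most $2r^{-J}$. It remains to show that $R_i:=h_i'/h_i\le e^{16J}$ whenever $x:=|i-\rho m|\le\sqrt{mJ}$.

Put $i_0=\rho(m-1)$ and $i_*=\lceil i_0\rceil$. Direct computation gives
$$\frac{R_{l+1}}{R_l}=1+\frac{(n+m)(l-i_0)}{n(m-l)},\qquad \frac{R_l}{R_{l+1}}=1+\frac{(n+m)(i_0-l)}{m(n-m+l+1)}.$$
So $R_i$ decreases up to $i_*$ and is nondecreasing afterwards. Since $h$ and $h'$ both sum to one, $R_{i_*}\le1$. There are three cases.

- If $i<i_*$, then $\log R_i\le\sum_{l=i}^{i_*-1}2(i_0-l)/m\le(x+1)^2/m\le4J$.
- If $i_*\le i\le m/2$, then $\log R_i\le\sum_{l=i_*}^{i-1}4(l-i_0)/m\le2(x+1)^2/m\le8J$.
- If $i>m/2$, then $x>m/4$, so $m\le16J$. Also $R_i\le R_m=\rho^mW\le m^m/m!\le e^m$. ∎

The second lemma is the main step. It is related to reverse hypercontractivity (Mossel et al., 2013), which also bounds a joint probability from below by induction on coordinates. The subtracted term below is what produces an integer exponent in (2).

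**Lemma A.2.** *Let $N\ge10^6$ be an integer, $0<\theta\le1$, $\eta=1/\log N$ and $\Lambda=N/250$. Let $\nu$ be the law on $[N]^2$ given by*
$$\nu(y,y)=\frac\theta{N^2},\qquad \nu(y,s)=\frac{1-\theta/N}{N(N-1)}\quad(y\ne s).$$
*For $A,B\subset[N]^m$, put $x=|A||B|/N^{2m}$, and let $\nu^m(A,B)$ be the probability of $A\times B$ when the $m$ coordinate pairs are i.i.d. from $\nu$. Then, for every integer $j\ge-1$,*
$$\nu^m(A,B)\ge\theta^j\big(x^{1+\eta}-\Lambda^{-(j+1)}\sqrt x\big). \tag{5}$$

*Proof.* If $j=-1$ or $x=0$, the right side is nonpositive. The case $m=0$ is immediate. We use induction on $m$, for all $j$ at once.

Let $j\ge0$ and $x>0$. Let $A_y$ and $B_s$ be the sections obtained by fixing the first coordinate, and set
$$f(y)=\frac{N|A_y|}{|A|},\qquad g(s)=\frac{N|B_s|}{|B|},\qquad F=f^{1+\eta},\qquad G=g^{1+\eta}.$$
In this proof, $\mathbb E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the uniform law on $[N]$. We have $\mathbb Ef=\mathbb Eg=1$, so $\mathbb EF,\mathbb EG\ge1$. Moreover,
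$$\nu^m(A,B)=\sum_{y,s}\nu(y,s)\,\nu^{m-1}(A_y,B_s), \tag{6}$$
and the product of the densities of $A_y$ and $B_s$ is $xf(y)g(s)$.

*Case 1: all values of $f$ and $g$ are at most $N/100$.* Apply the induction hypothesis with index $j$ to every term of (6). It then suffices to prove
$$\sum_{y,s}\nu(y,s)\sqrt{f(y)g(s)}\le1\qquad\text{and}\qquad\sum_{y,s}\nu(y,s)F(y)G(s)\ge1.$$
The first inequality follows from Cauchy–Schwarz, since $\nu$ has uniform marginals.

For the second, let $\varphi(z)=z\log z-z+1$. The ratio
$$\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-v}{1+v(z-1)}\,dv$$
is nonincreasing in $z\ge0$. For $z\le N/100$, it is therefore at least
$$\frac{\log(N/100)-1}{N/100}\ge\frac{50\log N}N .$$
Since $z^{1+\eta}\ge z+\eta z\log z$,
$$\mathbb EF-1\ge\eta\,\mathbb E\varphi(f)\ge\frac{50}N\,\mathbb E(f-1)^2.$$
On $[0,N]$, the derivative of $z^{1+\eta}$ is at most $(1+\eta)e<3$. Hence
$$\mathrm{Var}\,F\le\mathbb E(F-1)^2\le9\,\mathbb E(f-1)^2\le(N-1)(\mathbb EF-1).$$
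The same holds for $G$. Using $|\mathrm{Cov}(F,G)|\le(\mathrm{Var}\,F+\mathrm{Var}\,G)/2$, we get
$$\sum_{y,s}\nu(y,s)F(y)G(s)=\mathbb EF\,\mathbb EG-\frac{1-\theta}{N-1}\mathrm{Cov}(F,G)\ge\mathbb EF\,\mathbb EG-\frac{(\mathbb EF-1)+(\mathbb EG-1)}2\ge1.$$

*Case 2: some value exceeds $N/100$.* By symmetry, suppose it is a value of $f$. Separating that value and applying Cauchy–Schwarz to the others gives
$$\mathbb E\sqrt f\le N^{-1/2}+\sqrt{0.99}\le1-\frac1{250}.$$
In (6), lower each off-diagonal weight to $N^{-2}$. This is allowed because those weights are at least $N^{-2}$ and the terms are nonnegative. Now apply the induction hypothesis with index $j$ off the diagonal and with index $j-1$ on it. The diagonal weight $\theta/N^2$ supplies the missing factor $\theta$, so
$$\nu^m(A,B)\ge\theta^j\Big[x^{1+\eta}\,\mathbb EF\,\mathbb EG-\Lambda^{-(j+1)}\sqrt x\Big(\mathbb E\sqrt f\ \mathbb E\sqrt g+\frac\Lambda N\,\mathbb E\sqrt{fg}\Big)\Big].$$
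Since $\mathbb E\sqrt g\le1$ and $\mathbb E\sqrt{fg}\le1$, the inner parenthesis is at most $1-1/250+1/250=1$. This proves (5). ∎

The third lemma applies (5) to a p-value computed from a small reference. Take an i.i.d. array $(z_{i,v})_{i\in[m],v\in[N]}$. For $y\in[N]^m$, write $z_y=(z_{1,y_1},\dots,z_{m,y_m})$. Let $(\mathbf y,\mathbf s)\sim\nu^m$ be independent of the array, and define
$$\pi(y)=\Pr\big(T(z_{\mathbf s})\ge T(z_y)\mid z,\ \mathbf y=y\big).$$

**Lemma A.3.** *Under the assumptions of Lemma A.2, for every $y$, every $\sigma>0$ and every integer $j\ge0$,*
$$\mathbb Ee^{-\pi(y)/\sigma}\le e^{2J}\big(2\sigma\theta^{-j}+\Lambda^{-J}\big).$$

*Proof.* Fix the array and $u>0$. Let $A=\{y:\pi(y)\le u\}$ have density $\mu$. We use the tournament argument familiar from the jackknife+ (Barber et al., 2021). Since $(\mathbf y,\mathbf s)$ is exchangeable,
$$\nu^m(A,A)\le2\Pr\big(\mathbf y\in A,\ T(z_{\mathbf s})\ge T(z_{\mathbf y})\mid z\big)\le2u\mu.$$
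Lemma A.2 with $B=A$ gives $\mu^{1+2\eta}\le2u\theta^{-j}+\Lambda^{-J}$. If $\mu\ge N^{-J}$, then $\mu^{2\eta}\ge e^{-2J}$. Otherwise $\mu\le\Lambda^{-J}$. In both cases,
$$\mu\le e^{2J}(2u\theta^{-j}+\Lambda^{-J}).$$
The law of $\pi(y)$ does not depend on $y$, so $\Pr(\pi(y)\le u)=\mathbb E\mu$ obeys the same bound. Insert this into $\mathbb Ee^{-\pi(y)/\sigma}=\int_0^\infty\Pr(\pi(y)\le\sigma v)e^{-v}dv$. ∎

**Proof of (2).** If $r/k<10^6$, the bound is trivial for $C\ge10^6$. Otherwise set $N=\lfloor r/k\rfloor+1$ and $\theta=N\rho$. Then
$$N\ge10^6,\qquad \frac1{2k}\le\theta\le1,\qquad \Lambda^{-1}\le\frac{250k}r .$$

*Step 1: smoothing.* We claim that, given $(X,Y)$, either version of the test rejects with probability at most $2e^{-p/(4t)}$, where $p$ is the exact p-value. This is clear for the exact test, and also whenever $t>1$.

For $t\le1$, a Monte Carlo rejection requires $t\ge1/(B+1)$ and $\mathrm{Bin}(B,p)\le Bt$. Take $\lambda=1/(2Bt)\le1$. Chernoff's bound shows that the rejection probability is at most
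$$e^{\lambda Bt-Bp(1-e^{-\lambda})}\le e^{1/2-p/(4t)},$$
which proves the claim.

Put $\sigma=4e^{16J}(t+r^{-J})$. Lemma A.1 gives $p/(4t)\ge p'/\sigma-1/2$. For independent null batches $Y_1,\dots,Y_k$, it follows that
$$\mathbb E\,a_t(X)^k\le4^k\,\mathbb E\exp\Big(-\frac1\sigma\sum_{b=1}^kp'(X,Y_b)\Big). \tag{7}$$

*Step 2: decoupling.* We use Hoeffding's (1963) device of averaging over blocks. Assign to each of the $km$ query points its own block of $N-1$ reference points. Choose the blocks disjoint and uniformly at random, which is possible because $km(N-1)\le n$.

Form $S_b$ from $Y_b$ by treating its points independently. Keep a point with probability $\rho$, and otherwise replace it by a uniform point of its block. Let $\widetilde p_b$ be the probability that $T(S_b)\ge T(Y_b)$, given the data and the blocks.

The overlap $|S_b\cap Y_b|$ has law $h'$. After averaging over the blocks, $S_b$ is uniform given this overlap. Thus $\mathbb E[\widetilde p_b\mid X,Y_1,\dots,Y_k]=p'(X,Y_b)$.

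For fixed blocks, the $\widetilde p_b$ use disjoint data, so they are independent. Each has the law of $\pi(y)$, because $\theta/N=\rho$. By (7), Jensen's inequality and Lemma A.3,
$$\|a_t(X)\|_k\le4\,\mathbb Ee^{-\pi(y)/\sigma}\le4e^{2J}\Big(8e^{16J}(t+r^{-J})(2k)^j+(250k/r)^J\Big).$$
This implies (2). ∎

**Proof of (3).** We use a random coloring, as in the set-pair inequality of Tuza (1987). Fix the $n+km$ values of $X,Y_1,\dots,Y_k$. Call an ordered $k$-tuple of disjoint $m$-subsets *rejecting* if all $k$ p-values are at most $t$ when the remaining $n$ points serve as the reference.

Color the points independently and uniformly with $k$ colors. Call a tuple *matched* if its $b$-th set has color $b$ for every $b$. A given tuple is matched with probability $k^{-km}$.

In a matched rejecting tuple, color class $b$ lies inside the pool of the $b$-th set. So at most $tW$ of the $m$-subsets of that class score at least as high as this set. At most $tW$ subsets of a class have this property, as one sees by considering the lowest-scoring one. Hence every coloring has at most $(tW)^k$ matched rejecting tuples, and there are at most $k^{km}(tW)^k$ rejecting tuples.

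The total number of tuples is at least $W^k$. Exchangeability now gives $\mathbb Ea_t(X)^k\le(k^mt)^k$. ∎

### A.2 Detailed Proofs of Theorem 4.2 and Corollary 4.3

Write $D=\log(1/\delta)$.

**Upper bound.** Apply (2) with $k=\lceil L\rceil$, so that $k\le2L$ and $Jk\ge D$. Markov's inequality gives $\Pr(a_t>e^J\|a_t\|_k)\le\delta$. Together with $a_t\le1$, this proves the upper bound.

**Lower bound.** By the definition of $j$ and the bound $W\le(2er)^m$,
$$(2er)^{-J}\le t\le r^{-j}. \tag{8}$$

Let $\mathbb P$ be uniform on $[0,1]^2$, and let $H(S)$ be the sum modulo one of the second coordinates of $S$. For an integer $0\le i\le m$, put
$$\beta=\min\Big\{\frac D{8n},\frac i{2m}\Big\},\qquad q=\min\Big\{1,\frac{tr^i}8\Big\},\qquad E=[0,\beta)\times[0,1],$$
and define
$$T(S)=\mathbf 1\{|S\cap E|\ge i,\ H(S)\le q\}.$$
Call $Y$ *good* if $|Y\cap E|=i$ and $H(Y)\le q$. Since $\beta\le1/2$, we have $1-\beta\ge e^{-2\beta}$. Therefore
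$$\Pr(X\cap E=\emptyset)\ge e^{-D/4},\qquad \Pr(Y\text{ good})=q\binom mi\beta^i(1-\beta)^{m-i}\ge q\Big(\frac{m\beta}{ei}\Big)^i,$$
where the last power is read as one when $i=0$.

Condition on $X\cap E=\emptyset$ and on $Y$ being good. Let $Z$ count the subsets $S\ne Y$ with $T(S)=1$, so that $p=(1+Z)/W$. Every such subset contains the $i$ points of $Y\cap E$. Also, each $S\ne Y$ contains a reference point, so $H(S)$ remains uniform under the conditioning. Thus $\mathbb EZ\le qr^{-i}W$, and
$$\Pr(p>t)=\Pr(Z\ge\lfloor tW\rfloor)\le\frac{2qr^{-i}}t\le\frac14.$$

By Markov's inequality, given $X\cap E=\emptyset$, with probability at least $1/2$ the reference rejects at least half of the good batches in measure. Since $e^{-D/4}/2>\delta$,
$$\Pr\Big(a_t(X)\ge\frac q2\Big(\frac{m\beta}{ei}\Big)^i\Big)>\delta. \tag{9}$$

If $D<J$, take $i=0$. The threshold in (9) is then $t/16$. Here $L\le2$, so (8) gives $\Psi\le2(4e)^Jt$, as required.

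If $D\ge J$, then $D/J\ge L/2$. For $i\le J$, the threshold in (9) is at least
$$\frac1{16}\min\{1,tr^i\}\Big(\frac{\min\{1,L/r\}}{16e}\Big)^i.$$
By (8), the choice $i=J\le m$ gives at least $c^J\min\{1,L/r\}^J$. This settles the case $L>r$. If $L\le r$, the choice $i=j$ gives at least $c^JtL^j$, and the better of the two choices proves the bound. ∎

**Proof of Corollary 4.3.** Let $a_t^{(1)},\dots,a_t^{(M)}$ be the conditional errors of the $M$ statistics. The type I error is at most
$$\mathbb E\max_ba_t^{(b)}\le M^{1/k}\max_b\|a_t^{(b)}\|_k.$$
Apply (2) with $k=\lceil1+(\log M)/J\rceil$.

For the lower bound, take the example above with $\delta=1/M$. Form the product of $M$ copies of its sample space, and let the $b$-th statistic use the $b$-th copy. The variables $a_t^{(b)}(X)$ are then independent. With probability at least $1-(1-1/M)^M\ge1/2$, one of them is at least $c^J\Psi(t,\log M)$. Select the largest. ∎

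### A.3 Detailed Proofs of Theorem 4.4

Let $R_b$ be the number of BH rejections after $p_b$ is replaced by zero. It depends only on $X$ and the other batches. By the standard leave-one-out identity, the false discovery proportion equals
$$\sum_{b\text{ null}}\frac{\mathbf 1\{p_b\le\alpha R_b/K\}}{R_b}. \tag{10}$$

**Part (a).** We may assume $\rho\le1/2$. For null $b$, let $p_b^*=\Pr(T(Y')\ge T(Y_b)\mid Y_b)$, where $Y'\sim\mathbb P^m$ is independent. This is a valid p-value, and it is independent of $R_b$.

Fix $0<\varepsilon<1/2$, and consider the grid of values $s=(\varepsilon/K)(1+\varepsilon)^l\le1$, $l\ge0$. On this grid, $\sum_s1/s\le2K/\varepsilon^2$. Put
$$\tau_s=\sup\{\tau:\Pr(T(Y')\ge\tau)\ge s\},\qquad \mu_s=\Pr(T(Y')\ge\tau_s)\ge s,$$
with $\sup\emptyset=-\infty$. Let $U_{b,s}$ be the average of $\mathbf 1\{T(S)\ge\tau_s\}$ over the $m$-subsets of $X\cup Y_b$. If $p_b^*\ge s$, then $p_b\ge U_{b,s}$. The variable $V_s=\mathbb E[U_{b,s}\mid X]$ is the same for all null $b$.

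The orthogonal decomposition of Hoeffding (1948) gives degenerate kernels $\psi_d$ such that
$$U_{b,s}-\mu_s=\sum_{d=1}^m\frac{\binom md}{\binom{n+m}d}\sum_{I\subset X\cup Y_b,\ |I|=d}\psi_d(I),\qquad \sum_{d=1}^m\binom md\mathbb E\psi_d^2\le\mu_s.$$
The coefficient of order $d$ is at most $\rho^d$. Conditioning on $X$ removes exactly the terms in which $I$ meets $Y_b$, and these form a fraction at most $d\rho$ of the terms of order $d$. Hence
$$\mathrm{Var}\,V_s\le\rho\mu_s,\qquad \mathbb E(U_{b,s}-V_s)^2\le\mu_s\max_{d\ge1}d\rho^{d+1}\le\rho^2\mu_s.$$

By Chebyshev's inequality and a union bound, outside an event of probability $2(K\rho+K^2\rho^2)/\varepsilon^4$ we have $U_{b,s}\ge(1-2\varepsilon)s$ for every grid value and every null $b$. Outside a further event of probability $\varepsilon$, every null $p_b^*$ is at least $\varepsilon/K$. When both hold, $p_b\ge p_b^*(1-2\varepsilon)/(1+\varepsilon)$ for every null $b$. Now (10) gives
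$$\mathrm{FDR}\le\frac{1+\varepsilon}{1-2\varepsilon}\,\alpha+\varepsilon+\frac{2(K\rho+K^2\rho^2)}{\varepsilon^4}.$$
Let $K/r\to0$, and then let $\varepsilon\to0$.

**Part (b).** Conditioning each term of (10) on $X$ and the other batches gives
$$\mathrm{FDR}\le\alpha\,\mathbb E\sup_{\alpha/K\le t\le1}\frac{a_t(X)}t .$$
Let $s_*=\lceil J\log_2r\rceil$. For $0\le s\le s_*$, put $t_s=2^sr^{-J}$ and $Z_s=a_{t_s}(X)/t_s$. Either $\alpha/K\ge r^{-J}$, or $J=m$ and $a_t=0$ for $t<(2er)^{-J}$. In both cases, the supremum is at most $(2e)^J\max_sZ_s$.

Set $k=\lceil\log(s_*+1)/J\rceil$ and $k_s=\min\{k,2^s\}$. By (2),
$$\|Z_s\|_{k_s}\le C^Jk_s^j(1+k_s2^{-s})\le2C^Jk^j=:z.$$
Consequently,
$$\mathbb E\max_sZ_s\le e^Jz+\sum_s\mathbb E\big[Z_s\mathbf 1\{Z_s>e^Jz\}\big]\le e^Jz\Big(1+\sum_se^{-Jk_s}\Big)\le3e^Jz.$$
The last step uses $\sum_se^{-Jk_s}\le\sum_{s\ge0}e^{-2^s}+(s_*+1)e^{-Jk}\le2$.

Finally, $s_*+1\le3J\log r$ for $r\ge16$. So $k\le3(1+(\log\log r)/J)$, which proves (b). ∎

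### A.4 Detailed Proofs of Theorem 4.5 and Corollary 4.6

We place a different rare region at each of many p-value scales. The reference almost always misses one of them, and BH then rejects at that scale. All inequalities below hold sufficiently far along the sequence.

**Construction.** Put
$$D=\lfloor\tfrac14\log\log\Gamma\rfloor,\qquad M=\lceil e^{2D}\rceil,\qquad \varepsilon=1/\lceil\log\Gamma\rceil,\qquad q_l=\varepsilon^l\quad(l\in[M]).$$
Then $q_M\ge\Gamma^{-1/2}\ge1/r$ and $\varepsilon D^j\to0$.

Choose disjoint intervals $B_l,C_l\subset[0,1]$, $l\in[M]$, with rational endpoints and with lengths $D/n$ and $q_l/m$, respectively. Their total length, multiplied by $m$, is at most $MD/r+2\varepsilon\to0$.

Let $b_l$ equal $1$ on the left half of $B_l$, $-1$ on its right half, and $0$ elsewhere. Define $c_l$ from $C_l$ in the same way. With $w_l=(2m^{j+1})^l$, set
$$T(S)=\sum_{l=1}^Mw_l\Big(\sum_{I\subset S,\ |I|=j}\ \prod_{x\in I}b_l(x)\Big)\Big(\sum_{x\in S}c_l(x)\Big).$$

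Say that $S$ *reaches level $l$* if it has at least $j$ points in $B_l$ and at least one in $C_l$. If it does not, the $l$-th term vanishes. The terms with index below $l$ have total absolute value less than $w_l$. Therefore
$$T(S)\ge w_l\quad\Longrightarrow\quad S\text{ reaches some level }l'\ge l. \tag{11}$$

**The reference misses a region.** Let $l_*$ be the smallest $l$ with $X\cap B_l=\emptyset$. Reveal in order which reference points lie in $B_1,B_2,\dots$. At each step, the unrevealed points are independent and uniform on the complement of the intervals already examined. So the next interval is empty with conditional probability at least $e^{-3D/2}$. Hence $l_*$ exists with probability at least
$$1-(1-e^{-3D/2})^M\ge1-\exp(-e^{D/2})\to1.$$

**Many null batches have small p-values.** Call $Y$ *$l$-good* if it has $j$ points in the left half of $B_l$, one in the left half of $C_l$, and all others outside every interval. Such a batch has $T(Y)=w_l$. A null batch is $l$-good with probability
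$$(1-o(1))\binom mj(m-j)\Big(\frac D{2n}\Big)^j\frac{q_l}{2m}\ \ge\ g_l:=\gamma_j\,q_l\Big(\frac Dr\Big)^j,$$
where $\gamma_j=1/(2^{j+2}(j+1)j^j)$.

Condition on $l_*=l$, on the information revealed up to that step, and on an $l$-good batch $Y$. The unrevealed reference points are independent with density at most $2$. By (11), every subset counted in $p(X,Y)$ is of one of three kinds.

1. It contains the $j$ points of $Y\cap B_l$ and the point of $Y\cap C_l$. These subsets form a fraction at most $r^{-j-1}\le q_lr^{-j}$.
2. It contains the $j$ points of $Y\cap B_l$ and a reference point in $C_l$. Their expected fraction is at most $2q_lr^{-j}$.
3. It reaches a level $l'>l$, necessarily through reference points. Their expected fraction is at most $\sum_{l'>l}(2D/r)^j\,2q_{l'}\le4\varepsilon(2D)^jq_lr^{-j}\le q_lr^{-j}$.

So the conditional mean of $p(X,Y)$ is at most $4q_lr^{-j}$. With $t_l=\alpha g_l/4$, Markov's inequality gives
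$$\Pr\big(p(X,Y)>t_l\mid l_*=l,\ Y\text{ is }l\text{-good}\big)\le\frac{16}{\gamma_j\alpha D^j}\to0,$$
uniformly in $l$. A second use of Markov's inequality shows that, with probability tending to one, $l_*$ exists and $a_{t_l}(X)\ge g_l/2$ for $l=l_*$.

**BH rejects.** Given such an $X$, the number $R$ of p-values at most $t_l$ is binomial. Its mean is at least $Kg_l/2\ge\gamma_j\Gamma^{1/2}/2\to\infty$. By Chebyshev's inequality, $R\ge Kg_l/4$ with probability tending to one. In that case,
$$p_{(R)}\le t_l\le\alpha R/K,$$
so BH makes a rejection. Every hypothesis is null, and hence the FDR tends to one.

**The form (1) when $j=1$.** Divide $[0,1]$ into $N$ equal cells on which every $b_l$ and $c_l$ is constant. Take $N$ so large that all $n+Km$ observations lie in distinct cells with probability tending to one. Define
$$\kappa(x,x')=\frac12\sum_lw_l\big(b_l(x)c_l(x')+c_l(x)b_l(x')\big)+\lambda\Big(\mathbf 1\{x,x'\text{ share a cell}\}-\frac1N\Big).$$
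As an operator on functions that are constant on cells, $\kappa$ annihilates the constants. For large $\lambda$, it is positive definite on their orthogonal complement. Thus $\kappa(x,x')=\sum_f\lambda_ff(x)f(x')$, a finite sum with $\lambda_f>0$, $\mathbb E_{\mathbb P}f=0$ and $\mathbb E_{\mathbb P}f^2=1$.

If the points of $S$ lie in distinct cells, then
$$\sum_fm^2\lambda_f\Big(\frac1m\sum_{x\in S}f(x)\Big)^2=\sum_{x,x'\in S}\kappa(x,x')=T(S)+\lambda\Big(m-\frac{m^2}N\Big).$$
The left side has the form (1). With probability tending to one, it gives the same $K$ p-values as $T$. ∎

**Proof of Corollary 4.6.** Part (a) follows from Theorem 4.4(a) and from Theorem 4.5 with $j=1$.

In part (b), $\log\log K\sim\log\log r\sim\log\log\Gamma$, so Theorem 4.5 gives the limit one. Theorem 4.4(b) gives the limit zero whenever $j=m-1$ or $K\le\alpha r^{j+1}$. In the remaining case, $j=\lfloor\ell\rfloor$ and $\alpha<r^{\ell-j-1}$. Benjamini and Yekutieli (2001) showed that BH has FDR at most $\alpha\sum_{i=1}^K1/i$ under arbitrary dependence, and here that bound tends to zero. ∎
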